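# Bilevel Optimization without Gradient Boundedness: Near-Optimal Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpest complexity results for bilevel optimization assume that the outer gradient $\nabla_yf$ is bounded everywhere, which excludes even a squared loss. Ji's thesis removed this assumption for convex problems, but left polynomial gaps between its upper and lower bounds. It kept the assumption for nonconvex problems.

We determine the deterministic complexity without the assumption, up to logarithmic factors, in all three geometries. Let $\kappa$ be the inner condition number and $R$ the distance to a minimizer. With the remaining constants normalized, the complexity is $\widetilde\Theta(\kappa^{9/2}\epsilon^{-3})$ for nonconvex objectives, $\widetilde\Theta(\kappa^{5/2}R^{3/2}\epsilon^{-1/2})$ for convex ones, and $\widetilde\Theta(\kappa^{5/2}\min\{\sqrt{R/\mu_x},1/\mu_x\})$ for $\mu_x$-strongly-convex ones. Each exceeds the rate attainable under a gradient bound. The general bounds also match in their dependence on the other problem constants.

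## 1 Introduction

Meta-learning and hyperparameter optimization lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),$$

where $g(x,\cdot)$ is strongly convex. The curvature of $\Phi$ can grow with $\|\nabla_yf(x,y^*(x))\|$, so most analyses bound this norm by assumption.

Under such a bound, Ji [1, Theorem 1] showed that AID-BiO reaches $\|\nabla\Phi(x)\|\le\epsilon$ with complexity $O(\kappa^4\epsilon^{-2})$. (Our $\epsilon^2$ is the $\epsilon$ of that theorem.) For convex $\Phi$, the algorithm AccBiO works without the bound [1, Theorems 4 and 5]. The accompanying lower bounds [1, Theorems 8 and 9] use a quadratic $g$, and the thesis leaves optimality for general $g$ open. This raises two questions.

1. *Does the rate $\epsilon^{-2}$ for nonconvex $\Phi$ survive when the gradient bound is removed?*
2. *What are the optimal complexities of the convex and strongly convex classes of [1], which have no gradient bound?*

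**Table 1.** Complexity without gradient boundedness, up to logarithms. In the notation of Section 2, $L=\ell=\rho=G=1$ and $R\ge1\ge\mu_x\ge\epsilon$. The initial gap is $\Delta$, taken to be $1$ in the first row.

| $\Phi$ | Earlier upper bound | Earlier lower bound | This paper (upper and lower) |
|---|---|---|---|
| nonconvex | none known to us | $\kappa^{7/2}\epsilon^{-2}$ [5] | $\kappa^{9/2}\epsilon^{-3}$ |
| convex | $\kappa^{5/2}R^{3/2}\Delta^{1/4}\epsilon^{-3/4}$ [1, 2] | $\kappa^{3/2}R\,\epsilon^{-1/2}$ [4] | $\kappa^{5/2}R^{3/2}\epsilon^{-1/2}$ |
| strongly convex | $\kappa^{5/2}\Delta^{1/4}\mu_x^{-3/4}$ [1, 2] | $\kappa^{3/2}\mu_x^{-1/2}$ [4] | $\kappa^{5/2}\min\{\sqrt{R/\mu_x},1/\mu_x\}$ |

**Main Contributions.** We answer the first question negatively. The optimal exponent of $1/\epsilon$ is $3$, even if $\nabla_yf$ vanishes at the starting point.

For the second question, we show that the optimal outer iteration count is the minimum of three terms. One comes from acceleration, and two come from normalized gradient steps. As a consequence, the strongly convex complexity grows only polylogarithmically as $R\to\infty$, whereas the bound for AccBiO grows polynomially.

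Most of the work lies in the lower bounds. We embed hard functions in an inner problem with a Lipschitz Hessian, so that each step of progress costs $\Omega(\sqrt\kappa)$ oracle calls.

### Related Works

**Complexity of bilevel optimization.** Finite-time analysis began with [3]. Chen, Ji and Zhang [4] proved nearly tight bounds for quadratic $g$. Zhang et al. [5] settled the nonconvex case under a gradient bound at $\widetilde\Theta(\kappa^{7/2}\epsilon^{-2})$, including for randomized algorithms. In our nonconvex bound it is therefore the $\epsilon^{-3}$ term that is new. The method of [7] relaxes the smoothness of $f$ but retains a gradient bound.

**Ideas used in the algorithms.** Warm starts and the one-point smoothness estimate come from [1]. The analysis of normalized steps through growth at a minimizer goes back to Shor and Nesterov; see [8, 9]. Averaging with inverse gradient norms appears in [10], and acceleration with inexact gradients in [11].

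**Ideas used in the lower bounds.** Quadratic inner chains that amplify and delay the outer variable are due to [4]. Reading such a chain at both ends, and storing a nonlinear function in a scalar inner variable, appear in [5]. A sine coupling appears in [6]. Our convex instance modifies the max-function of [13], and the rotation argument follows [13, 14]. Lemma 4 uses dyadic gluing in the manner of Whitney [15].

## 2 Definitions and Assumptions

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz. The function $g$ is twice continuously differentiable, $\nabla g$ is $\ell$-Lipschitz, and $g(x,\cdot)$ is $\mu$-strongly-convex. The derivatives $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz.

We write

$$\kappa=\ell/\mu,\qquad A=L\kappa^2,\qquad \beta=\rho\kappa^2/\mu,\qquad M(x)=\|\nabla_yf(x,y^*(x))\|.$$

**Definition 1 (Bilevel Problem Classes).** Let $(f,g)$ satisfy Assumption 1 and $\|y^*(0)\|\le Y$.

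- $\mathcal F_{ncsc}$: $\Phi(0)-\inf\Phi\le\Delta$ and $M(0)\le G$. The goal is $\|\nabla\Phi(x)\|\le\epsilon$.
- $\mathcal F_{csc}$: $\Phi$ is convex and has a minimizer with $\|x^*\|\le R$ and $M(x^*)\le G$. The goal is $\Phi(x)-\Phi(x^*)\le\epsilon$.
- $\mathcal F_{scsc}$: as for $\mathcal F_{csc}$, with $\Phi$ also $\mu_x$-strongly-convex and $\epsilon\le\mu_xR^2$.

As in [1, Theorem 4], $G$ controls the gradient at a single point.

**Definition 2 (Complexity Measure).** One oracle call takes a point $(x,y)$ and a vector $\xi$. It returns $f,g,\nabla f,\nabla g$ and $\nabla^2g\,\xi$ at that point. An algorithm knows the class parameters, and its complexity is its worst-case number of calls over all dimensions.

Our results involve four dimensionless numbers, which satisfy $ab=cd$:

$$a=\frac{AR^2}{\epsilon},\qquad b=\frac{\beta GR^2}{\epsilon},\qquad c=\frac{\beta L\kappa R^3}{\epsilon},\qquad d=\frac{\kappa GR}{\epsilon}.\tag{1}$$

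Let $\mathcal N(R,\epsilon)=\min\{\sqrt{a+b+c},\ a+b,\ a+d^2\}$, and define

$$\mathcal N_{ncsc}=\frac{(A+\beta G)\Delta}{\epsilon^2}+\frac{\beta L\kappa\Delta^2}{\epsilon^3},\qquad \mathcal N_{csc}=\mathcal N(R,\epsilon),\qquad \mathcal N_{scsc}=\max_{\sqrt{\epsilon/\mu_x}\le r\le R}\mathcal N(r,\mu_xr^2).$$

## 3 Algorithms and Convergence Analysis

By a *round* we mean $\lceil4\sqrt\kappa\rceil$ steps of Nesterov's method with stepsize $1/\ell$ and fresh momentum. All our methods use the following estimator.

**Algorithm 1 (hypergradient estimate at $x_k$).** Set $y_{-1}=v_{-1}=0$. The number $J$ is chosen by Lemma 2 from a tolerance $\delta$ and a bound $\bar M$.

1. Obtain $y_k$ by $J$ rounds on $g(x_k,\cdot)$, starting from $y_{k-1}$.
2. Obtain $v_k$ by $J$ rounds on $\frac12v^\top\nabla_y^2g(x_k,y_k)v-v^\top\nabla_yf(x_k,y_k)$, starting from $v_{k-1}$.
3. Return $\hat\nabla_k=\nabla_xf(x_k,y_k)-\nabla_x\nabla_yg(x_k,y_k)v_k$.

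We write $S=A+\beta\bar M$ and $n_k=\hat\nabla_k/\|\hat\nabla_k\|$.

**Algorithm 2 (nonconvex case).** Set $\bar M=G+6L\kappa\Delta/\epsilon$, $\delta=\epsilon/4$, $\eta=\epsilon/(6S)$ and $x_0=0$. Return $x_k$ if $\|\hat\nabla_k\|\le3\epsilon/4$. Otherwise set $x_{k+1}=x_k-\eta n_k$.

**Theorem 1.** On $\mathcal F_{ncsc}$, Algorithm 2 returns a point with $\|\nabla\Phi(x)\|\le\epsilon$. It uses $O(1+\mathcal N_{ncsc})$ gradients of $f$ and Jacobian-vector products. The number of gradients of $g$ and Hessian-vector products is

$$O\Big(\sqrt\kappa\,\Big[\mathcal N_{ncsc}+\log\Big(2+\frac{SY+\kappa\bar M}{\epsilon}\Big)\Big]\Big).$$

**Algorithm 3 (convex case).** Set $\bar M=G+3L\kappa R$ and $\delta=\epsilon/(6R)$. Let $\mathrm{Proj}$ be the projection onto the ball of radius $R$ around $x_0$, where by default $x_0=0$. Run the option with the smaller $K$, for $k=0,\dots,K-1$.

- *Accelerated*, with $K=\lceil\sqrt{12(a+b+3c)}\rceil$. Let $\bar x_0=u_0=x_0$ and $\theta_k=2/(k+2)$. Iterate as follows and return $\bar x_K$:
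$$x_k=(1-\theta_k)\bar x_k+\theta_ku_k,\quad u_{k+1}=\mathrm{Proj}\big(u_k-\tfrac{k+1}{6S}\hat\nabla_k\big),\quad \bar x_{k+1}=(1-\theta_k)\bar x_k+\theta_ku_{k+1}.$$
- *Normalized*, with $K=\lceil4a+\min\{6b,64d^2\}\rceil$. Iterate $x_{k+1}=\mathrm{Proj}(x_k-Rn_k/\sqrt K)$. Return the average of $x_0,\dots,x_{K-1}$ with weights proportional to $1/\|\hat\nabla_k\|$. If some $\hat\nabla_k=0$, return that $x_k$.

In the next two theorems, $\mathcal L=\log\big(2+(S(R+Y)+\kappa\bar M)R/\epsilon\big)$.

**Theorem 2.** On $\mathcal F_{csc}$, Algorithm 3 reaches the goal with complexity $O(\sqrt\kappa\,(1+\mathcal N_{csc})\mathcal L)$.

**Theorem 3.** On $\mathcal F_{scsc}$, Algorithm 3 with restarts reaches the goal with complexity $O(\sqrt\kappa\,(1+\mathcal N_{scsc})\mathcal L\log(2\mu_xR^2/\epsilon))$.

The proofs are in Appendix A.

## 4 Lower Bounds

Both theorems below hold for a universal constant $C_0$, any $\kappa\ge C_0$, and any $G,\rho,Y\ge0$.

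**Theorem 4 (convex and strongly convex cases).** If $AR^2/\epsilon\ge C_0$, every deterministic algorithm on $\mathcal F_{csc}$ has complexity
$$\Omega\big(\sqrt\kappa\,\mathcal N_{csc}/\log^6\mathcal N_{csc}\big).$$
If $\mu_x\le L$, every deterministic algorithm on $\mathcal F_{scsc}$ has complexity
$$\Omega\big(\sqrt\kappa\,\mathcal N_{scsc}/\log^6\mathcal N_{scsc}\big).$$

**Theorem 5 (nonconvex case).** Suppose $A\Delta/\epsilon^2\ge C_0\log^5(2+\mathcal N_{ncsc})$, which holds for all small $\epsilon$. Every deterministic algorithm on $\mathcal F_{ncsc}$ has complexity
$$\Omega\big(\sqrt\kappa\,\mathcal N_{ncsc}/\log^6\mathcal N_{ncsc}\big).$$

### Proof Sketch of Theorems 4 and 5

**Step 1 (construct a template).** We build a hard function $F$ whose coordinates must be discovered one at a time. We also build smoother versions of $F$ at every scale, none of which reveals additional coordinates.

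**Step 2 (store it in the inner problem).** Gluing these versions gives an admissible $g$ for which one coordinate $w$ of $y^*(x)$ is a scaled copy of $F$. The outer function $Mw$ then yields curvature of order $\beta M$ in $\Phi$.

**Step 3 (hide the large gradient).** We add to $f$ a term that vanishes on the graph of $y^*$ and corrects $\nabla_yf$ at the one point where Definition 1 constrains it. This permits $M\approx L\kappa R$, or $M\approx L\kappa\Delta/\epsilon$ in the nonconvex case.

The complete proofs are in Appendix B.

## 5 Optimality and Discussion

**Optimality.** Under the conditions of Theorems 4 and 5, each class has complexity $\widetilde\Theta(\sqrt\kappa\,\mathcal N)$ for its own $\mathcal N$. Table 1 follows by setting $A=\kappa^2$ and $\beta=\kappa^3$. In its last row, $r=\min\{R,1/\mu_x\}$ attains the maximum up to a constant. The last column is the same for all $G\in[0,1]$.

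**Comparison with the bounded-gradient case.** With a gradient bound, the convex exponent of $\kappa$ is at most $2$ [1, Theorems 6 and 7]. Theorem 4 shows that the exponent $5/2$ in the guarantee for AccBiO is necessary without one. In the setting of Table 1 with $R\ge1/\mu_x$, it also rules out the accelerated dependence $\mu_x^{-1/2}$.

**When $\epsilon^{-2}$ is recovered.** The proof of Theorem 1 works with any $\bar M$ that bounds $M$ on $\{\Phi\le\Phi(0)\}$. With unit constants and $\bar M=O(1)$, it gives $O(\kappa^{7/2}\epsilon^{-2})$. If $f$ itself is bounded below, one may take $\bar M^2=2L(\Phi(0)-\inf f)$. The $\epsilon^{-3}$ term therefore concerns classes in which only the gap of $\Phi$ is controlled.

## 6 Summary of Contributions

We have characterized deterministic bilevel optimization without gradient boundedness in three geometries, up to logarithmic factors. The exact logarithms, lower bounds for general randomized algorithms, and the gradient-norm criterion for convex $\Phi$ are not settled here.

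## Appendix A: Proofs for Section 3

### A.1 Supporting Lemmas

**Lemma 1.** For all $x,x'$, with $r=\|x'-x\|$, we have $M(x')\le M(x)+\frac32L\kappa r$ and

$$\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+Ar^2+M(x)\min\{\tfrac32\beta r^2,\,2\kappa r\}.\tag{2}$$

*Proof.* Implicit differentiation gives $\nabla y^*=-[\nabla_y^2g]^{-1}\nabla_y\nabla_xg$. Hence $\|\nabla y^*\|\le\kappa$, and $Z(x)=(x,y^*(x))$ is $\sqrt2\kappa$-Lipschitz. This gives the first claim. It also gives

$$\|\nabla y^*(x')-\nabla y^*(x)\|\le(\rho/\mu+\rho\ell/\mu^2)\sqrt2\kappa r\le3\beta r.$$

Now write

$$\nabla\Phi(x')-\nabla\Phi(x)=\nabla Z(x')^\top\big[\nabla f(Z(x'))-\nabla f(Z(x))\big]+\big[\nabla y^*(x')-\nabla y^*(x)\big]^\top\nabla_yf(Z(x)).$$

The norm of the right side is at most $2Ar+M(x)\min\{3\beta r,2\kappa\}$. Integrating along the segment proves (2). ∎

**Lemma 2.** Suppose $x_0=0$, $M(x_k)\le\bar M$ and $\|x_k-x_{k-1}\|\le\eta$ for all $k$. Take $J=\lceil\log_2(2+3(SY+\kappa\bar M)/\delta)\rceil$ at $k=0$, and $J=\lceil\log_2(3+5S\eta/\delta)\rceil$ afterwards. Then $\|\hat\nabla_k-\nabla\Phi(x_k)\|\le\delta$.

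*Proof.* On a convex $\ell$-smooth function, $m$ steps of Nesterov's method leave a gap of at most $2\ell D^2/(m+1)^2$, where $D$ is the initial distance to the minimizer [12, Theorem 4.4]. By $\mu$-strong convexity, each round halves that distance.

Let $v(\zeta)=[\nabla_y^2g(\zeta)]^{-1}\nabla_yf(\zeta)$ and $v_k^*=v(Z(x_k))$. Put $\lambda=L+\rho\bar M/\mu=S/\kappa^2$ and $e=\delta/(3\kappa\lambda)$. Subtracting the two linear systems and using $\|v_k^*\|\le\bar M/\mu$ gives

$$\|v(\zeta)-v_k^*\|\le(\lambda/\mu)\|\zeta-Z(x_k)\|\quad\text{for all }\zeta.\tag{3}$$

We show by induction that $\|y_k-y^*(x_k)\|\le e$ and $\|v_k-v(x_k,y_k)\|\le\lambda e/\mu$. By (3), these imply $\|v_k-v_k^*\|\le2\lambda e/\mu$.

At $k=0$, the two solvers start within $Y$ and $(\bar M+\lambda e)/\mu$ of their targets. At $k\ge1$, they start within $e+\kappa\eta$ and $(3e+\sqrt2\kappa\eta)\lambda/\mu$. Since $\kappa\eta/e=3S\eta/\delta$, the stated numbers of rounds suffice.

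The hypergradient error is then at most $\lambda e+2\ell\lambda e/\mu\le\delta$. ∎

### A.2 Proof of Theorem 1

Suppose $x_0,\dots,x_k$ have norm at most $4\Delta/\epsilon$. By Lemma 1, $M\le\bar M$ at these points, so Lemma 2 applies. If the algorithm stops, then $\|\nabla\Phi(x_k)\|\le\epsilon$. Otherwise $\langle\nabla\Phi(x_k),n_k\rangle\ge\epsilon/2$, and (2) gives

$$\Phi(x_{k+1})\le\Phi(x_k)-\eta\epsilon/2+\tfrac32S\eta^2=\Phi(x_k)-\eta\epsilon/4.$$

Summing yields $\|x_{k+1}\|\le(k+1)\eta\le4\Delta/\epsilon$, which continues the induction. There are therefore at most $24S\Delta/\epsilon^2=O(\mathcal N_{ncsc})$ steps. Since $S\eta/\delta=2/3$, we have $J=3$ for every $k\ge1$. The counts follow. ∎

### A.3 Proof of Theorem 2

All iterates lie within $2R$ of $x^*$. Hence $M\le\bar M$ there, and Lemma 2 applies with $\eta=4R$ and $J=O(\mathcal L)$. The smaller $K$ is $O(1+\mathcal N_{csc})$. It remains to check that each option reaches the goal.

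*Accelerated option.* Let $D_k=\|u_k-x^*\|^2$ and $e_k=\Phi(\bar x_k)-\Phi(x^*)-2R\delta$. Inequality (2) at $x_k$ and convexity give

$$e_{k+1}\le(1-\theta_k)e_k+\theta_k\langle\hat\nabla_k,u_{k+1}-x^*\rangle+\tfrac32S\theta_k^2\|u_{k+1}-u_k\|^2.$$

The projection step gives

$$\langle\hat\nabla_k,u_{k+1}-x^*\rangle\le\tfrac{3S}{k+1}\big(D_k-D_{k+1}-\|u_{k+1}-u_k\|^2\big).$$

Hence $(k+1)(k+2)e_{k+1}\le k(k+1)e_k+6S(D_k-D_{k+1})$. Telescoping yields $e_K\le6SR^2/K^2\le\epsilon/2$. Since $2R\delta=\epsilon/3$, the gap is below $\epsilon$.

*Normalized option.* If $\hat\nabla_k=0$, the gap at $x_k$ is at most $2R\delta$. Otherwise let $r=R/\sqrt K$. Inequality (2) at $x^*$ gives

$$\Phi(x^*+rn_k)-\Phi(x^*)\le\epsilon\Big(\frac aK+\min\Big\{\frac{3b}{2K},\frac{2d}{\sqrt K}\Big\}\Big)\le\frac\epsilon2.$$

By convexity, $\Phi(x_k)\le\Phi(x^*+rn_k)+\langle\nabla\Phi(x_k),x_k-x^*-rn_k\rangle$. Replacing $\nabla\Phi(x_k)$ by $\hat\nabla_k$ costs at most $3R\delta=\epsilon/2$. Therefore

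$$\frac{\Phi(x_k)-\Phi(x^*)-\epsilon}{\|\hat\nabla_k\|}\le\langle n_k,x_k-x^*\rangle-r\le\frac{\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2}{2r}-\frac r2.$$

The right sides sum to at most $R^2/(2r)-Kr/2=0$. Jensen's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3

Stage $j=0,1,\dots$ runs Algorithm 3 around the previous output, with radius $R_j=2^{-j}R$ and accuracy $\mu_xR_j^2/8$. By strong convexity, its output is within $R_{j+1}$ of $x^*$. Stop after the first stage with $\mu_xR_j^2/8\le\epsilon$.

There are $O(\log(2\mu_xR^2/\epsilon))$ stages, and each has $\sqrt{\epsilon/\mu_x}\le R_j\le R$. Since $\mathcal N(r,\epsilon/8)\le64\,\mathcal N(r,\epsilon)$, each stage takes $O(1+\mathcal N_{scsc})$ outer steps.

Each center has norm at most $2R$, so Theorem 2 applies after a translation, with $Y+2\kappa R$ in place of $Y$. Alternatively, keep the warm starts across stages, and run Algorithm 1 throughout with the first stage's $\bar M$ and the tolerance $\epsilon/(48R)$. Lemma 2 with $\eta=4R$ then gives $J=O(\mathcal L)$ and the stated bound. ∎

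## Appendix B: Proofs for Section 4

### B.1 Supporting Lemmas

In this appendix, subscripts on $x$ index coordinates. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. The constants $C_1,C_2,C_3,C_0$ are chosen large, in that order.

Fix an integer $N\ge4$, and let $\Lambda=\lceil\log_2(2N+2)\rceil\ge4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**A smooth maximum.** For $p\in\mathbb R^m$ with $m\le2^\Lambda$ and $t>0$, let $\operatorname{smax}_t(p)$ be the unique $q$ with

$$\sum_i\big(1+(p_i-q)/t\big)_+^\Lambda=1.$$

Entry $i$ is *active* if $p_i>q-t$. If only one entry is active, $q$ equals that entry.

**Lemma 3.** The function $\operatorname{smax}_t$ is convex and $C^3$, with values in $[\max p,\max p+t]$. In particular, entries at most $\max p-t$ are inactive. Its gradient is a probability vector supported on the active entries. For $j\le3$, its $j$-th derivative has norm at most $C(\Lambda/t)^{j-1}$ as a multilinear form on $\ell_\infty$.

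*Proof.* The epigraph is obtained by replacing "$=1$" with "$\le1$", so it is convex. The range is immediate, and the implicit function theorem gives $C^3$ regularity.

Take $t=1$, and differentiate along a direction $\xi$ with $\|\xi\|_\infty\le1$. With $r_i=(1+p_i-q)_+\le1$ and $\bar\xi_i=\xi_i-q'$, we obtain

$$q'\sum r_i^{\Lambda-1}=\sum r_i^{\Lambda-1}\xi_i,\qquad q''\sum r_i^{\Lambda-1}=(\Lambda-1)\sum r_i^{\Lambda-2}\bar\xi_i^2,$$

$$q'''\sum r_i^{\Lambda-1}=(\Lambda-1)(\Lambda-2)\sum r_i^{\Lambda-3}\bar\xi_i^3-3(\Lambda-1)q''\sum r_i^{\Lambda-2}\bar\xi_i.$$

Hölder's inequality gives $1\le\sum r_i^{\Lambda-j}\le m^{j/\Lambda}\le8$ for $j\le3$. The claims follow by polarization and scaling. ∎

Call a function $h$ *$t$-tame* if $\|\nabla^jh\|\le C(\Lambda/t)^{j-1}$ everywhere for $j=1,2,3$, in Euclidean operator norms. By the chain rule, averages of $t$-tame functions are $t$-tame, and so is their $\operatorname{smax}_{t'}$ for $t'\ge t$. We nest these operations only a bounded number of times.

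**Templates.** Consider functions of $v=(s,z)$, where $s$ and $z$ have indices $1,\dots,2N$. Section B.3 adds an index $0$. Let

$$\mathcal W_k=\{v:\ z_i=0\text{ for }i>k,\quad s_i=0\text{ for }i>k+1\}.$$

A function is *sequential* if its gradient maps $\mathcal W_k$ into $\mathcal W_k$ for $k=0,\dots,N-1$. A differentiable function of sequential functions is sequential.

We write $z^{[t]}=z-t\sin(z/t)$, applied coordinatewise. Each coordinate of $z^{[t]}$ is $t$-tame and lies within $t$ of $z_i$. Its slope lies in $[0,2]$ and vanishes at $0$. Hence every differentiable function of $z^{[t]}$ is sequential.

A function $h$ is *$(\gamma,\tau)$-regular* if there are $C^3$ functions $h_0=h,h_1,h_2,\dots$ such that, with $t_k=2^k\tau$,

$$|h_k-h|\le\gamma t_k,\qquad\|\nabla^jh_k\|\le\gamma t_k^{1-j}\quad(j=1,2,3).$$

A *template of width $\tau$* is a $(C\Lambda^3,\tau)$-regular function of $v$ for which all the $h_k$ are sequential.

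**Lemma 4.** There is a universal $\gamma_0>0$ with the following property. If $h(u)$ is $(\gamma,\tau)$-regular and $\gamma\le\gamma_0$, there is a $C^3$ function $E(u,w)$, with $w\in\mathbb R$, such that

$$\nabla E(u,h(u))=0,\qquad\|\nabla^2E-e_we_w^\top\|\le\tfrac14,\qquad\|\nabla^3E\|\le C\gamma/\tau.$$

Locally, $E$ is a smooth function of $w$ and finitely many $h_k(u)$.

*Proof.* Let $\bar\chi(r)=1-\chi(|r|-1)$. Put $\eta_0(r)=\frac{r^2}2\bar\chi(r/t_0)$, and for $k\ge1$ put

$$\eta_k(r)=\tfrac{r^2}2\big[\bar\chi(r/t_k)-\bar\chi(r/t_{k-1})\big].$$

Then $\sum_k\eta_k(r)=r^2/2$ and $|\eta_k^{(j)}|\le Ct_k^{2-j}$ for $j\le3$. For $k\ge1$, $\eta_k$ is supported in $t_k/2\le|r|\le2t_k$. Define

$$E(u,w)=\sum_{k\ge0}\eta_k(w-h_k(u)).$$

Write $r=w-h(u)$ and $r_k=w-h_k(u)$, and take $\gamma_0\le1/8$. For $k\ge1$, if $r$ or $r_k$ lies in the support of $\eta_k$, then $t_k/4\le|r|\le4t_k$. So the sum is locally finite, and at most six indices matter at any point. Also $E=r^2/2$ where $|r|<\tau/2$, which proves the first claim.

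For $j=2,3$, expand $\nabla^j[\eta_k(r_k)]$ by the chain rule. The only term with no derivative of $h_k$ is $\eta_k^{(j)}(r_k)e_w^{\otimes j}$. It differs from $\eta_k^{(j)}(r)e_w^{\otimes j}$ by at most $C\gamma t_k^{2-j}$, since $|\eta_k^{(j+1)}|\le Ct_k^{1-j}$.

Every other term is $\eta_k^{(m)}(r_k)$ times $m$ factors of total derivative order $j$, at least one of which comes from $h_k$. Its norm is at most $Ct_k^{2-m}\gamma t_k^{m-j}=C\gamma t_k^{2-j}$. Summing over the six indices and using $\sum_k\eta_k''=1$ and $\sum_k\eta_k'''=0$ proves the bounds. ∎

**The inner problem.** Let $n=\lfloor\sqrt{\kappa/108}\rfloor\ge1$. To each $x_i$ attach a block $u_i\in\mathbb R^{3n}$. Let $H=2\mu I+\frac\ell8\mathcal P$, where $\mathcal P$ is the Laplacian of the path on $3n$ vertices. Let $e_{\rm in}$ and $e_{\rm out}$ be the unit-norm indicators of its first and last thirds. Put

$$g_0(x,u)=\sum_i\Big(\tfrac12u_i^\top Hu_i-\tfrac\ell4x_i\langle e_{\rm in},u_i\rangle\Big).$$

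The minimizer in $u$ is $u_i^*=\frac\ell4x_iH^{-1}e_{\rm in}$.

The constant vector has $H$-eigenvalue $2\mu$. All other eigenvalues are at least $2\mu+\frac\ell2\sin^2\frac\pi{6n}\ge2\mu+\frac{\ell}{18n^2}\ge8\mu$. Consequently $e_{\rm in}^\top H^{-1}e_{\rm in}$ and $e_{\rm out}^\top H^{-1}e_{\rm in}$ are both at least $\frac1{6\mu}-\frac1{12\mu}=\frac1{12\mu}$.

Fix a length scale $\sigma>0$, and let $\kappa'=\kappa/48$. By the last bound, there are $\omega_1,\omega_2\in(0,1]$ such that the read-outs

$$s_i=\omega_1\langle e_{\rm in},u_i\rangle/\sigma,\qquad z_i=\omega_2\langle e_{\rm out},u_i\rangle/\sigma$$

satisfy $s=z=\kappa'x/\sigma$ at $u=u^*(x)$. The linear map $u\mapsto v=(s,z)$ has norm at most $1/\sigma$.

Fix also a value scale $\nu>0$. A template $F$ can enter the problem in two ways.

- Its *direct carrier* is $\mathsf F=\nu F(v)$.
- Its *carrier of weight $M$* is $\mathsf F=Mw+\nu F(0)$, where $w$ is a new inner coordinate. In this case we add $2\mu E(u,w)$ to $g_0$, where $E$ is given by Lemma 4 for $h(u)=\frac\nu M(F(v)-F(0))$.

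We use at most two weighted carriers. Let $g$ be the resulting inner function, and let $y$ collect $u$ and the new coordinates.

**Lemma 5.** There is a universal $C_1$ for which the following holds. Suppose each carrier, for a template of width $\tau$, satisfies

$$C_1\Lambda^3\nu\le L\sigma^2\tau\ \ \text{(direct)},\qquad C_1\Lambda^3\nu\le M\sigma\min\{1,\rho\sigma\tau/\mu\}\ \ \text{(weight }M).\tag{4}$$

Then $g$ satisfies Assumption 1 and $y^*(0)=0$. Each carrier has $\|\nabla^2\mathsf F\|\le L/4$. At $y=y^*(x)$ we have $s=z=\kappa'x/\sigma$ and $\mathsf F=\nu F(z,z)$.

*Proof.* A direct carrier has Hessian norm at most $C\Lambda^3\nu/(\sigma^2\tau)$, and a weighted carrier is affine.

For a weighted carrier, $h$ is $(\gamma,\sigma\tau)$-regular with $\gamma=C\Lambda^3\nu/(M\sigma)\le\gamma_0$. Lemma 4 and (4) give

$$\nabla_y^2g\succeq2\mu I-\mu I,\qquad\|\nabla^2g\|\le3\mu+\tfrac34\ell\le\ell,\qquad\|\nabla^3g\|\le\rho.$$

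Finally, $\nabla_yg$ vanishes at $u=u^*(x)$, $w=h(u^*(x))$. This point is therefore $y^*(x)$. ∎

**Lemma 6.** Let $g$ be as in Lemma 5. Let $f$ depend only on $x_0$, the coordinates $w$, and $v$, and be sequential in $v$. Put $T=N(n+2)$, and fix $\mu_x\in[0,L]$. For matrices $U_x,U_y$ with orthonormal columns and $2T+1$ more rows than columns, consider the pair

$$f(U_x^\top x,U_y^\top y)+\tfrac{\mu_x}2\|x-U_xU_x^\top x\|^2,\qquad g(U_x^\top x,U_y^\top y)+\tfrac\mu2\|y-U_yU_y^\top y\|^2.$$

For every deterministic algorithm making at most $T$ calls, there is such a pair on which its output $\hat x$ satisfies $(U_x^\top\hat x)_i=0$ for all $i>N$.

*Proof.* Assign a level to each coordinate.

- The coordinates $w$, $x_0$ and $u_0$, when present, have level $1$.
- For $i\ge1$, $x_i$ and the first third of $u_i$ have level $(i-1)(n+2)+1$.
- The middle third of $u_i$ takes the next $n$ levels in order, and its last third has level $i(n+2)$.

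Let $\mathcal V_m$ be the span of the coordinates of level at most $m$. Take $\zeta\in\mathcal V_m$ with $m<T$. Its read-out lies in $\mathcal W_k$ for $k=\lfloor m/(n+2)\rfloor$. Gradients of sequential functions at $\zeta$ thus involve only levels up to $k(n+2)+1\le m+1$.

Since $g_0$ couples only equal or adjacent levels, $\nabla f(\zeta)$ and $\nabla g(\zeta)$ lie in $\mathcal V_{m+1}$. Differentiating within $\mathcal V_m$ gives $\nabla^2g(\zeta)\xi\in\mathcal V_{m+1}$ for $\xi\in\mathcal V_m$.

We now choose the columns adaptively. After seeing call $m$, choose the columns of level $m$ orthogonal to the earlier columns and to the $x$- or $y$-parts of all points and vectors queried so far. The point and vector of call $m$ then map into $\mathcal V_{m-1}$. So the reply depends only on columns already chosen.

After the last call, choose the remaining columns in the same way, and orthogonal to $\hat x$ as well. The extra rows make all these choices possible. Every $x_i$ with $i>N$ has level above $T$, which proves the claim. ∎

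The pair in Lemma 6 has objective $\Phi(U_x^\top x)+\frac{\mu_x}2\|x-U_xU_x^\top x\|^2$. It inherits the class parameters of $(f,g)$, where we take $\mu_x=0$ outside $\mathcal F_{scsc}$. Note that $T\ge N\sqrt{\kappa/108}$.

The last lemma changes the gradient of $f$ without changing $\Phi$.

**Lemma 7.** Let $\omega(y)\in[0,1]$ satisfy $\|\nabla^j\omega\|\le Cr_0^{-j}$ for $j=1,2$, and let $M=Lr_0/C_2$. Let $\mathsf F$ be affine with $\|\nabla\mathsf F\|=M$. Let $\|\nabla\mathsf P\|\le M$ and $\|\nabla^2\mathsf P\|\le L/4$. Then

$$\mathsf F^\sharp=\mathsf F-\omega\,Mr_0\sin\frac{\mathsf F-\mathsf P}{Mr_0}$$

has $\|\nabla^2\mathsf F^\sharp\|\le L/2$. It equals $\mathsf F$ wherever $\omega=0$ or $\mathsf F=\mathsf P$. Its gradient equals $\nabla\mathsf P$ wherever $\omega=1$ and $\mathsf F=\mathsf P$.

*Proof.* The product rule gives $\|\nabla^2\mathsf F^\sharp\|\le\|\nabla^2\mathsf P\|+CM/r_0\le L/2$ for large $C_2$. The other claims follow from $\sin0=0$ and $\cos0=1$. ∎

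### B.2 Proof of Theorem 4

Let $\mathcal N=\mathcal N(R,\epsilon)$, which is at least $\sqrt a$. Put $N=\lfloor\mathcal N/(C_3\log^6\mathcal N)\rfloor$. For large $C_0$ we have $N\ge4$ and

$$\Lambda^6N\le C\mathcal N/C_3.\tag{5}$$

**Step 1: construct two templates.** Let $\bar z=\frac1N\sum_{j>N}z_j$, and define

$$\phi_t(z)=\operatorname{smax}_t\big(0,(100N-2j-z_j)_{j\le2N}\big),$$
$$\psi_t(z)=\operatorname{smax}_t\big(0,(100N-z_j)_{j\le2N}\big)+\bar z/2-25N,$$
$$F(s,z)=\operatorname{smax}_N\big(\phi_1(z-\sin z+\sin s),\ \psi_N(z)\big).$$

Let $\mathsf m=\max\{0,\max_j(100N-z_j)\}$. The first entry of $F$ lies in $[\mathsf m-6N,\mathsf m+N]$. The second lies in $\mathsf m+\bar z/2-25N+[0,N]$. Hence the second entry is inactive when $\bar z=0$, and

$$F=\psi_N(z)\quad\text{when }\bar z\ge54N.\tag{6}$$

To see that $F$ is sequential, take $v\in\mathcal W_k$ with $k<N$, so that $\bar z=0$. Inside $\phi_1$, entry $k+1$ is at least $100N-2k-3$. All later entries are at most $100N-2k-4$, so they are inactive. Entry $k+1$ has zero derivative in $z_{k+1}$. Thus $\nabla F(v)\in\mathcal W_k$.

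For $t\ge1$, let $t'=\max\{t,N\}$ and

$$F_t=\operatorname{smax}_{t'}\big(\phi_t(z^{[t]}),\ \psi_{t'}(z^{[t]})\big).$$

This function is sequential and $t$-tame, and $F$ is $1$-tame. Moreover $|F_t-F|\le Ct$. Indeed, the arguments change by at most $3t$ in $\ell_\infty$, and any width that changes is at most $t$ before and after. So $F$ is a template of width $1$.

Next let

$$P=F_N+\chi(\bar z/N-60)\,(\psi_N-F_N).$$

By (6), $|\psi_N-F_N|\le CN$ on the support of the cutoff. Hence $P$ is $N$-tame and $|P-F|\le CN$. It is sequential, because it equals $F_N$ near $\bar z=0$. With the approximants $F_{2N},F_{4N},\dots$, it is a template of width $N$. Also $P=F=\psi_N$ when $\bar z\ge61N$.

**Step 2: characterize the minimizer.** The function

$$\widetilde F(z)=F(z,z)+\|z\|^2/(2\cdot10^4N^2)$$

is $10^{-4}N^{-2}$-strongly-convex by Lemma 3. By (6), $\widetilde F(100N\mathbf 1)\le27N$. On the other hand, $F\ge0$ and $F\ge\psi_N\ge75N-\bar z/2$.

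The minimizer $z^*$ therefore satisfies $\bar z^*\ge96N$ and $\|z^*\|\le10^3N^{3/2}$. Every $z$ with $\bar z=0$ has gap at least $48N$.

Set $\nu=\epsilon/N$ and $\sigma=\kappa'R/(10^3N^{3/2})$. We will arrange that

$$\Phi(x)=\nu\widetilde F(\kappa'x/\sigma).\tag{7}$$

Then $\Phi$ is $100\epsilon/R^2$-strongly-convex and $\|x^*\|\le R$. The gap is at least $48\epsilon$ whenever $x_i=0$ for all $i>N$.

Let $Q=\nu\|z\|^2/(2\cdot10^4N^2)$, viewed as a function of $y$. It satisfies $\|\nabla^2Q\|\le CL/a\le L/4$, and $\|\nabla Q\|\le\nu/\sigma$ at $y^*(x^*)$.

**Step 3: construct $f$.** With these scales, condition (4) follows from the conditions below.

| Carrier | Sufficient condition |
|---|---|
| direct | $C\Lambda^3N^2/\tau\le a$ |
| weight $\asymp G$ | $C\Lambda^6N\le d^2$ and $C\Lambda^3N^2/\tau\le b$ |
| weight $\asymp L\kappa R$ | $C\Lambda^6N\le a^2$ and $C\Lambda^3N^2/\tau\le c$ |

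Let $\mathsf K$ be a carrier of $F$ or $P$ that satisfies (4), and is either direct or has weight at most $G/2$. Then

$$\|\nabla(\mathsf K+Q)\|\le G\quad\text{at }y^*(x^*).\tag{8}$$

In the direct case, $\mathsf K+Q=\nu\widetilde F(z)$ near that point by (6), so the gradient vanishes. In the weighted case, (4) gives $\nu/\sigma\le G/2$.

There are three cases. In each, (5) turns the stated inequalities into the conditions of the table.

*Case 1: $\mathcal N\le2\sqrt a$.* Carry $F$ directly, and take $f=\mathsf F+Q$.

*Case 2: $\mathcal N>2\sqrt a$ and $d\ge a$.* Then $c=ab/d\le b$, so $\mathcal N^2\le3b$. Also $\mathcal N\le a+d^2\le2d^2$. Carry $F$ with weight $G/2$, and take $f=\mathsf F+Q$.

*Case 3: $\mathcal N>2\sqrt a$ and $d<a$.* Then $b\le c$, so $\mathcal N^2\le3c$. Also $\mathcal N\le2a^2$. Let $r_0=N^{3/2}\sigma$, and carry $F$ with weight $M=Lr_0/C_2\asymp L\kappa R$.

By the definition of $\mathcal N$, either $\mathcal N\le2a$ or $\mathcal N\le2\min\{b,d^2\}$. In the first event, carry $P$ directly. In the second, carry it with weight $\min\{G/2,M\}$, which is $\asymp G$ because $d<a$ means $G<L\kappa R$. Both choices are valid since $P$ has width $N$. Both have $\|\nabla\mathsf P\|\le M$, in the direct case by (4) for $F$.

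Apply Lemma 7 with $\omega=\chi(\bar z/N-70)$. This is permitted because $\|\nabla_y(\bar z/N)\|\le1/r_0$. Take $f=\mathsf F^\sharp+Q$. On the graph of $y^*$, we have $\mathsf F=\mathsf P$ wherever $\omega\ne0$. Hence $\mathsf F^\sharp=\mathsf F$ on the graph, and $\nabla\mathsf F^\sharp=\nabla\mathsf P$ at $y^*(x^*)$.

**Step 4: characterize the complexity.** In every case, $f$ is $L$-smooth and sequential, (7) holds, and (8) gives $M(x^*)\le G$. By Lemma 6, $T=\Omega(\sqrt\kappa N)$ calls do not suffice. This proves the bound for $\mathcal F_{csc}$.

For $\mathcal F_{scsc}$, let $r$ attain the maximum defining $\mathcal N_{scsc}$. Use the same construction with $(R,\epsilon)$ replaced by $(r,\mu_xr^2)$. Then $a=A/\mu_x\ge\kappa^2\ge C_0$, and the objective is $\mu_x$-strongly-convex. The gap after $T$ calls is at least $48\mu_xr^2>\epsilon$. ∎

### B.3 Proof of Theorem 5

Here $a,b,c,d$ denote the numbers (1) with $(R,\epsilon)$ replaced by $(\Delta/\epsilon,\Delta)$. Then $\mathcal N:=\mathcal N_{ncsc}=a+b+c$. Define $N$ from $\mathcal N$ as in B.2, so that (5) holds.

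**Step 1: construct the template.** We use the extra index $0$ and write $\alpha=z_0-10N$. Let $\mathbf s$ and $\mathbf z$ collect the coordinates with indices $1,\dots,2N$.

The template rewards progress along a path, but only as far as the nonzero coordinates of $\mathbf z$ certify. Fix a smooth $\varphi\ge0$ that vanishes outside $(0,2)$ and equals $1$ on $[\frac12,\frac32]$. For $t\ge1/8$, define the path

$$\Gamma_t(\theta)=6\sum_{k\ge0:\ t\le2^k\le2N}2^k\sum_{1\le i\le2N:\ 2^k\mid i}\varphi\Big(\frac{\theta+2-i}{2^k}\Big)e_i.$$

Then define

$$\vartheta_j=j-t+\operatorname{smax}_t\big(0,z^{[t]}_{j+1},\dots,z^{[t]}_{2N}\big)\qquad(0\le j\le2N),$$
$$\theta_t=-\operatorname{smax}_t(-\alpha,-\vartheta_0,\dots,-\vartheta_{2N}),$$
$$B_t=\alpha-2\theta_t+\sqrt{t^2+\|\mathbf s-\Gamma_t(\theta_t)\|^2},\qquad F_t=\operatorname{smax}_t(B_t,\,-2\alpha-3).$$

The last smooth maximum has two entries, and we take it with exponent $4$ in place of $\Lambda$. We drop the subscript when $t=1/8$.

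For each $k$, at most two terms of $\Gamma_t$ are nonzero. Summing over $k$ gives

$$\|\Gamma_t-\Gamma\|\le Ct,\qquad\|\Gamma_t'\|\le C\Lambda,\qquad\|\Gamma_t^{(j)}\|\le Ct^{1-j}\quad(j=2,3).$$

The function $\theta_t$ is $t$-tame, and $|\theta_t-\theta|\le Ct$. The $j$-th derivative of $\sqrt{t^2+\|\cdot\|^2}$ has norm at most $Ct^{1-j}$. The chain rule now gives $|F_t-F|\le C\Lambda t$ and $\|\nabla^jF_t\|\le C\Lambda^jt^{1-j}$.

On $\mathcal W_k$ we have $\theta_t\le\vartheta_k\le k$, so $\Gamma_t(\theta_t)$ vanishes in coordinates $i\ge k+2$. Also, $F_t$ depends on $\mathbf z$ only through $\mathbf z^{[t]}$. Thus each $F_t$ is sequential, and $F$ is a template of width $1$.

**Step 2: characterize the initial region.** From now on $t=1/8$. Since $\theta\le\min\{\alpha,2N\}$, we have $F\ge B\ge-2N$ and $B\ge-\alpha+t$.

If $\alpha\le-3$, no $\vartheta_j$ is active, because $\vartheta_j\ge-t$. Then $\theta=\alpha$ and $\Gamma(\theta)=0$, so

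$$B=-\alpha+\sqrt{t^2+\|\mathbf s\|^2}.\tag{9}$$

For $\|v\|\le2N$ we have $\alpha\le-8N$, and (9) shows that $B$ is inactive. Therefore

$$F=20N-3-2z_0\quad\text{for }\|v\|\le2N,\qquad F(0)-\inf F\le22N.\tag{10}$$

**Step 3: lower-bound the gradient norm.** Restrict all functions to $s=z$, and take gradients with respect to $z$. We claim that

$$\|\nabla F\|\ge1/(C\Lambda)\quad\text{whenever }z_i=0\text{ for all }i>N.\tag{11}$$

If the entry $-2\alpha-3$ is active, then $-2\alpha-3>B-t\ge-\alpha$, so $\alpha<-3$. By (9), $\partial_\alpha F\le-1$.

Otherwise $\nabla F=\nabla B$. Let $e=\|\nabla B\|$, and assume $e<1$. Put

$$D=\sqrt{t^2+\|\mathbf z-\Gamma(\theta)\|^2},\qquad\mathbf n=(\mathbf z-\Gamma(\theta))/D,\qquad\lambda=2+\langle\mathbf n,\Gamma'(\theta)\rangle\le C\Lambda.$$

Then

$$\partial_\alpha B=1-\lambda\,\partial_\alpha\theta,\qquad\nabla_{\mathbf z}B=\mathbf n-\lambda\nabla_{\mathbf z}\theta.$$

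All partial derivatives of $\theta$ are nonnegative. Hence $e<1$ forces $\lambda>0$.

Suppose first that no $\vartheta_j$ is active. Then $\|\mathbf n\|\le e$ and $|1+\langle\mathbf n,\Gamma'\rangle|\le e$. This gives $1\le e(1+C\Lambda)$, as required.

Otherwise let $j$ be the smallest active index, and put $m=\theta-j+\frac12$. Activity gives

$$\theta+t>\vartheta_j\ge j-2t+\max\{0,\max_{i>j}z_i\}.$$

Hence $m>t$, and $z_i\le m$ for all $i>j$.

We next find a coordinate that lags behind the path. Let $k\ge0$ be the largest integer with $\frac32 2^k\le m+\frac32$, so that $3\cdot2^k>m$. Let $i$ be the multiple of $2^k$ with $(\theta+2-i)/2^k\in[\frac12,\frac32)$.

Then $i>j$. Also $i\le N+1$, because $\theta\le\vartheta_N\le N$. So coordinate $i$ of $\Gamma(\theta)$ is at least $6\cdot2^k>2m$, and $\mathbf n_i\le-m/D$. Since $\lambda\,\partial_i\theta\ge0$, we obtain

$$e\ge m/D.$$

Finally, $\nabla_{\mathbf z}\theta$ is nonnegative, is supported on indices above $j$, and has coordinate sum at most $2$. Since $\Gamma\ge0$, this gives $\langle\nabla_{\mathbf z}\theta,\mathbf z-\Gamma\rangle\le2m$. Therefore

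$$eD\ge\langle\nabla_{\mathbf z}B,\mathbf z-\Gamma\rangle\ge D-t^2/D-2\lambda m\ge D-(1+2\lambda)m\ge D-(1+2\lambda)eD.$$

Thus $e\ge1/(2+2\lambda)$, which proves (11).

**Step 4: construct $f$ and characterize the complexity.** Set $\nu=\Delta/(22N)$ and $\sigma=\kappa'\nu/(2C\Lambda\epsilon)$, with the constant $C$ from (11). We will arrange that $\Phi(x)=\nu F(z,z)$ at $z=\kappa'x/\sigma$. By (10) and (11), the initial gap is then at most $\Delta$. Moreover, $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $x_i=0$ for all $i>N$.

Let $r_0=N\sigma\asymp\kappa\Delta/(\Lambda\epsilon)$. Condition (4) now follows from the conditions below.

| Carrier | Sufficient condition |
|---|---|
| direct | $C\Lambda^5N\le a$ |
| weight $G$ | $C\Lambda^4\le d$ and $C\Lambda^5N\le b$ |
| weight $Lr_0/C_2$ | $C\Lambda^5\le a$ and $C\Lambda^6N\le c$ |

The hypothesis of the theorem gives $C\Lambda^5\le a$. Define the affine functions

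$$\mathsf P=\nu(20N-3-2z_0),\qquad\mathsf L=2\nu(z_0-\kappa'x_0/\sigma).$$

The function $\mathsf L$ vanishes on the graph of $y^*$, and $\nabla_y\mathsf L=-\nabla_y\mathsf P$. The largest of $a,b,c$ is at least $\mathcal N/3$, so (5) justifies the carrier in each case below.

- *If $a$ is largest*, carry $F$ directly and take $f=\mathsf F+\mathsf L$. By (10), $M(0)=0$.
- *If $b$ is largest*, then $d=ab/c\ge a$. Carry $F$ with weight $G$ and take $f=\mathsf F$. Then $M(0)=G$.
- *If $c$ is largest*, carry $F$ with weight $Lr_0/C_2$. By (4), this weight is at least $2\nu/\sigma\ge\|\nabla\mathsf P\|$. Apply Lemma 7 with $\omega=1-\chi(\|v\|^2/N^2-1)$, and take $f=\mathsf F^\sharp+\mathsf L$. By (10), $\mathsf F=\mathsf P$ on the graph of $y^*$ wherever $\omega\ne0$. Hence $f=\mathsf F$ on the graph, and $M(0)=0$.

In each case $(f,g)\in\mathcal F_{ncsc}$, the function $f$ is sequential, and $\Phi$ has the required form. By Lemma 6, $T=\Omega(\sqrt\kappa N)$ calls do not suffice. ∎
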